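# Lower Bounds on the Misclassification Probability of a Mixed Integer Programming Model for Constrained Discrimination

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The constrained discriminant model DAMIP maximizes the number of correctly classified training observations under limits on intergroup misclassification, reserving judgment where necessary. We ask how small its true misclassification probability can be made by tightening the limits. We assume $n$ independent observations from a fixed distribution with $G\ge3$ groups, whose priors and densities are known.

For normal groups with a common covariance matrix and affinely independent means, no choice of limits brings this probability below $(c-o(1))\log\log n/n$, and zero limits attain the bound. The constant $c$ is given explicitly by the geometry of the means. For three groups it is $3/4$ if the means form an acute triangle in the Mahalanobis metric, and $1$ otherwise.

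Over distributions whose posterior probabilities are bounded away from one, the worst case at zero limits has order $\log n/n$, with leading constant exactly $G\lfloor(G-1)/2\rfloor$. All these bounds hold for every optimal solution, with probability tending to one.

**Keywords:** constrained discriminant analysis, mixed integer program, reserved judgment, lower bound, rate of convergence.

## 2 Introduction

A classifier that may reserve judgment can trade decisions for safety. Anderson [1] described the rules that make this trade optimally when each intergroup misclassification probability is limited. Gallagher, Lee, and Patterson [10] estimate the parameters of these rules with a mixed integer program, now called DAMIP. The program enforces the limits only on the training data, so it matters how well they hold on new observations.

Brooks and Lee [6] study this question when the priors and densities are known. They bound the excess over each limit by $O(\sqrt{\log n/n})$. Their experiments include the strictest setting, in which no training error is allowed, and test errors persist there. We determine how far their bound can be improved in that setting.

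General results leave a range of possible answers. For rules with no training errors, Blumer et al. [3] give the bound $O(\log n/n)$, and Komlós, Pach, and Woeginger [16] sharpen its constant. For suitable classes and distributions some such rule does incur a logarithmic factor (see Hanneke [11]). Particular optimization methods often avoid it, including the hard-margin support vector machine [5] and convex programs with sampled constraints [7].

DAMIP itself avoids the logarithm for two groups. Each decision region is then a tail of the likelihood ratio. At zero limits, a new observation is misclassified only if it is more extreme than every training observation of its own group, so the expected error is at most $2/(n+1)$.

Recent work on error constraints treats two groups at fixed positive limits. Kalan, Deng, and Hamidi [15] find minimax rates with abstention up to logarithmic factors. Huang [13] identifies a bias of order $n^{-2/3}$ in the constrained error of an empirically optimal linear rule. These results do not decide whether multi-category DAMIP can reach order $1/n$.

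We show that it cannot, even for normal groups with a common covariance matrix and affinely independent means. Theorem 4.6 gives the exact order $\log\log n/n$ in that case, together with the leading constant for each pair of groups. Theorem 5.3 shows that the worst case over all distributions has order $\log n/n$, and finds its constant when the posteriors are bounded away from one. In both lower bounds the distribution does not change with $n$, and the conclusion applies to every optimal solution at every choice of limits.

The logarithms arise because the program searches among many regions for one that happens to contain no errors. This mechanism is familiar from maximal spacings [14], and localization to small caps is standard for Gaussian polytopes [2, 8]. The work here is to identify which of Anderson's curved regions compete for the optimum and to count them sharply.

The rest of this section fixes notation and states the tools used. Section 3 describes the program. Section 4 treats normal groups, and Section 5 treats general distributions.

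### 2.1 Anderson Rules

Let $Y\in\{1,\dots,G\}$ have priors $\pi_h>0$, and let $X$ have conditional densities $f(x|h)$. Put
$$D=G-1,\qquad p_h(x)=\pi_hf(x|h),\qquad P_h(S)=\int_Sp_h .$$
After the priors are absorbed into the parameters $\lambda_{hg}\ge0$, Anderson's scores are
$$L_g(x)=p_g(x)-\sum_{h\ne g}\lambda_{hg}p_h(x).$$
The associated rule $\phi$ reserves judgment if no score is positive. Otherwise it chooses the first group with the largest score. Let $\mathcal C$ be the class of these rules. We call $S^g=\{L_g>0\}$ the *acceptance set* of group $g$. Write
$$B(\phi)=P\{\phi(X)=Y\},\qquad M^{hg}(\phi)=P\{\phi(X)=g,\,Y=h\},\qquad M(\phi)=\sum_{h\ne g}M^{hg}(\phi).$$
Logarithms are natural. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.2 VC Theory and Empty Sets

Let $\nu_n$ be the empirical measure of $n$ independent draws from $\nu$.

**Theorem 2.1.** *(Vapnik and Chervonenkis; see Theorem 5.1 in [4]) Suppose a class of sets has shatter coefficient $O(n^q)$. There is a constant $C$, depending only on $q$, such that with high probability every set $S$ in the class satisfies*
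$$n|\nu_n(S)-\nu(S)|\le C\sqrt{n\max\{\nu(S),\nu_n(S)\}\log n}.$$

In particular, if one of $n\nu(S)$ and $n\nu_n(S)$ is $O(\log n)$, so is the other. If one grows faster than $\log n$, their ratio tends to one.

**Theorem 2.2.** *(Clarkson and Shor [9]) For fixed $D$ and any $m\ge1$, open halfspaces cut off $O(N^{\lfloor D/2\rfloor}m^{\lceil D/2\rceil})$ subsets of size at most $m$ from $N$ points in $\mathbb R^D$.*

General position is not needed. Each such subset can be cut off with no point on the boundary, so it survives a small perturbation of the points.

We also use Chernoff's bound, which holds for binomial and hypergeometric variables [12]. If such a variable $W$ has mean $m\to\infty$ and $b=o(m)$, then
$$P\{W\le b\}\le e^{-(1-o(1))m}.\tag{1}$$

**Lemma 2.3.** *Consider $J$ disjoint sets, each of probability at most $m/n$, where $m=O(\log n)$ and $Je^{-m}\to\infty$. With high probability, one of them contains no sample point.*

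*Proof.* The number of empty sets has mean at least $J(1-m/n)^n\to\infty$. Since $(1-a-b)^n\le(1-a)^n(1-b)^n$, its variance is at most its mean. Apply Chebyshev's inequality. □

## 3 Estimating an Anderson Rule

Let $(X_j,Y_j)$, $j=1,\dots,n$, be an i.i.d. sample with $n_h$ observations from group $h$. The program is
$$\begin{aligned}\max_{\phi\in\mathcal C}\quad&\#\{j:\phi(X_j)=Y_j\}&&(DAMIP)\\ \text{subject to}\quad&\#\{j:\phi(X_j)=g,\ Y_j=h\}\le\lfloor\alpha_{hg}n_h\rfloor,&&h\ne g.\end{aligned}$$
The limits $\alpha_{hg}\ge0$ may depend on $n$. Let $\alpha$ be the largest limit, and let $\phi_n$ denote any optimal solution.

**Lemma 3.1.** *The rules in $\mathcal C$ produce $O(N^{G(G-1)})$ allocations of any $N$ points.*

*Proof.* The allocation is determined by the signs of the scores and of their pairwise differences. These are $O(N)$ affine functions of the $G(G-1)$ parameters. An arrangement of $O(N)$ hyperplanes in that dimension has $O(N^{G(G-1)})$ faces. □

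Theorem 2.1 therefore applies to the sets on which a rule is correct and to those on which it errs. It also applies to acceptance sets, with or without restriction to one group, since these are halfspaces in the $D$-dimensional simplex of posterior vectors.

## 4 Misclassification for Normal Groups

In this section $G\ge3$, and the groups are normal with a common nonsingular covariance matrix and affinely independent means $\mu_h$. After a linear transformation, the covariance is the identity. The rules then depend only on the projection of $X$ onto the affine hull of the means, so we take the feature space to be $\mathbb R^D$.

For each $g$, let $\sum_{h\ne g}w_{hg}\mu_h$ be the point nearest to $\mu_g$ in the convex hull of the other means. Let $k_g$ be the number of positive weights $w_{hg}$ in this convex combination, and define
$$c_g=\frac{k_g-1}{4}+\frac{3(G-1-k_g)}{8}.\tag{2}$$
We will see that about $(\log n)^{c_g}$ nearly disjoint acceptance sets are almost equally efficient for group $g$. Searching among them yields one with no training errors but with true error probability about $c_g\log\log n/n$.

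### 4.1 A Single Acceptance Set

Fix $g$ and place the origin at $\mu_g$. The index $h$ ranges over the other groups, whose observations we call *foreign*. Set $Q=\sum_hP_h$. The vectors $v_h=\mu_g-\mu_h$ form a basis of $\mathbb R^D$, and
$$p_h(x)/p_g(x)=a_he^{-v_h\cdot x}$$
for constants $a_h>0$.

Write $w_h=w_{hg}$, $k=k_g$, and $F=\{h:w_h>0\}$. Let $\sum_hw_hv_h=\Delta\omega$, with $\Delta>0$ and $|\omega|=1$. The nearest-point property gives $v_h\cdot\omega\ge\Delta$, with equality for $h\in F$. Let $U$ be the span of $\{v_h:h\in F\}$. We decompose a point $\xi$ orthogonally as
$$\xi=\sigma\omega+y+z,\qquad y\in U\cap\omega^\perp,\quad z\in U^\perp .$$
The last two spaces have dimensions $k-1$ and $D-k$. Put
$$r=\sqrt{2\log n},\qquad s=r-\Delta,\qquad\kappa=2c_g,\qquad A=\prod_{h\in F}(a_h/w_h)^{w_h},\qquad\rho=Ae^{-\Delta s}.$$
Then $\kappa\log r=c_g\log\log n+O(1)$, and $n\rho$ is a constant multiple of $e^{s^2/2}$. Fix $0<\epsilon<1/(12D)$. The letter $C$ denotes positive constants independent of $n$.

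Let $\mathcal K_g$ be the cone generated by the $v_h$. For nonzero $\xi=\sum_h\theta_hv_h\in\mathcal K_g$, define
$$\Phi_\xi(x)=\sum_h\theta_h\big(e^{-v_h\cdot(x-\xi)}-1\big),\qquad S_\xi=\{\Phi_\xi<0\}.$$
Each $S_\xi$ is an acceptance set for $g$.

Conversely, suppose the acceptance set $\{\sum_h\lambda_{hg}a_he^{-v_h\cdot x}<1\}$ has positive distance from the origin. Let $\xi$ be the nearest point of its closure. The Lagrange condition gives $\xi=\sum_h\theta_hv_h$ with $\theta_h=t\lambda_{hg}a_he^{-v_h\cdot\xi}$ for some $t>0$. Hence $\sum_h\theta_h=t$, and the set is $S_\xi$.

Write $u=x-\xi$ and $\zeta_h=v_h\cdot u$. With $\chi(\zeta)=e^{-\zeta}-1+\zeta\ge\frac12\zeta^2e^{-|\zeta|}$, we have
$$x\in S_\xi\iff\sum_h\theta_h\chi(\zeta_h)<\xi\cdot u.\tag{3}$$
In particular, $\xi\cdot u>0$ on $S_\xi$.

The first lemma bounds the benefit of any region in terms of its errors.

**Lemma 4.1.** *Uniformly over measurable sets $S$,*
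$$n\rho P_g(S)\le(1+o(1))\prod_{h\in F}\left(\frac{nP_h(S)}{w_h}\right)^{w_h}+o(1).$$
*The product is at most $nQ(S)$.*

*Proof.* We have
$$\prod_{h\in F}(p_h(x)/w_h)^{w_h}=Ae^{-\Delta\omega\cdot x}p_g(x).$$
Where $\omega\cdot x\le s+r^{-1/2}$, the right side is at least $(1-o(1))\rho p_g(x)$. Integrate over that part of $S$ and apply Hölder's inequality. The remaining part contributes at most $n\rho e^{-(s+r^{-1/2})^2/2}=o(1)$. The last assertion is the weighted arithmetic-geometric mean inequality. □

Define the *core* of $S_\xi$ by
$$R_\xi=\{x\in S_\xi:\ \xi\cdot u\le8D\log r,\ |u|^2\le8D\log r\}.$$

**Lemma 4.2.** *The following hold uniformly for $\xi\in\mathcal K_g$ with $r/2\le|\xi|\le2r$.*

*(a) $C^{-1}r^{-D}p_h(\xi)\le P_h(S_\xi)\le Cp_h(\xi)$ for every $h$.*

*(b) $Q(S_\xi\setminus R_\xi)\le Cr^{-D}Q(S_\xi)$.*

*(c) On $R_\xi$, both $e^{|\zeta_h|}$ and $\sqrt{\theta_h}\,|\zeta_h|$ are at most $r^{o(1)}$.*

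*Proof.* We use
$$p_h(\xi+u)=p_h(\xi)\exp(-\xi\cdot u-v_h\cdot u-|u|^2/2).$$
Since $\xi\cdot u>0$ on $S_\xi$, integration gives the upper bound in (a). The set where $0<\zeta_i<1/r$ for all $i\ne g$ lies in $S_\xi$ and has volume of order $r^{-D}$. The exponent is bounded on this set, which gives the lower bound.

By the same formula, the part of $S_\xi$ with $\xi\cdot u>8D\log r$ has $P_h$-measure at most $Cr^{-8D}p_h(\xi)$. The part with $|u|^2>8D\log r$ has measure at most
$$r^{-2D}p_h(\xi)\int e^{-v_h\cdot u-|u|^2/4}\,du.$$
Together with (a), these bounds prove (b).

On the core, $|\zeta_h|\le C\sqrt{\log r}$, and (3) gives $\theta_h\zeta_h^2\le16De^{|\zeta_h|}\log r$. This proves (c). □

We next construct an acceptance set with large benefit and no training errors.

**Lemma 4.3.** *With high probability there is $\xi\in\mathcal K_g$ with $|\xi|\ge s-1$ such that $S_\xi$ contains no foreign observation and*
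$$n\rho P_g(S_\xi)\ge(\kappa-3D\epsilon)\log r.$$

*Proof.* Let $y_0\in U$ solve $a_he^{-v_h\cdot y_0}=Aw_h$ for $h\in F$. Taking logarithms and averaging with weights $w_h$ shows that $y_0\perp\omega$.

If $k<D$, let $v'_h$ be the projection of $v_h$ onto $U^\perp$, for $h\notin F$. These vectors form a basis of $U^\perp$. The point of least norm in their convex hull has positive inner product with each of them. Perturb it so that all its coordinates in this basis are positive. We obtain a fixed closed ball $\mathcal B\subset U^\perp$ on which all these coordinates and inner products are positive. If $k=D$, take $\mathcal B=\{0\}$.

Choose the following two finite sets.

- Let $y$ range over a maximal $r^{-1/2+\epsilon}$-separated subset of the ball of radius $r^{-\epsilon}$ about $y_0$ in $U\cap\omega^\perp$.
- Let $z$ range over a maximal $r^{-1/4+\epsilon}$-separated subset of $r^{1/2-\epsilon}\mathcal B$.

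The number of pairs $(y,z)$ has order
$$r^{(k-1)(1/2-2\epsilon)+(D-k)(3/4-2\epsilon)}=r^{\kappa-2(D-1)\epsilon}.\tag{4}$$

Consider $\xi=\sigma\omega+y+z$ with $|\sigma-s|\le r^{-\epsilon}$. Uniformly over these choices,
$$\begin{aligned}\theta_h&=(1+o(1))\,sw_h/\Delta,&a_he^{-v_h\cdot\xi}&=(1+o(1))\,\rho w_h&&(h\in F),\\ \theta_h&\asymp r^{1/2-\epsilon},&a_he^{-v_h\cdot\xi}&\le\rho\exp(-r^{1/2-\epsilon}/C)&&(h\notin F).\end{aligned}\tag{5}$$
Thus $\xi\in\mathcal K_g$ and $|\xi|\ge s-1$. With $t=\sum_h\theta_h$, (5) gives $a_he^{-v_h\cdot\xi}\le(1+o(1))\rho\theta_h/t$ for every $h$. On $S_\xi$ we have $\sum_h\theta_he^{-\zeta_h}<t$, so $\sum_hp_h\le(1+o(1))\rho p_g$ there. Hence
$$Q(S_\xi)\le(1+o(1))\rho P_g(S_\xi).\tag{6}$$

By (5) and Lemma 4.2(a),
$$\log(nQ(S_\xi))=\frac{s^2-|\xi|^2}{2}+O(\log r)=\frac{s^2-\sigma^2}{2}+O(r^{1-2\epsilon}).$$
At $\sigma=s\pm r^{-\epsilon}$ this equals $\mp(1+o(1))r^{1-\epsilon}$. By continuity, for each pair $(y,z)$ we can fix $\sigma$ so that
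$$nQ(S_\xi)=(\kappa-2D\epsilon)\log r.\tag{7}$$

The resulting cores are disjoint for large $n$. Indeed, Lemma 4.2(c) and (5) show that on $R_\xi$ the projection of $u$ onto $U$ has length at most $r^{-1/2+o(1)}$, and that $|u|\le r^{-1/4+\epsilon/2+o(1)}$. These lengths are of smaller order than the spacings of $y$ and $z$, respectively.

By (4), (7), and Lemma 2.3, with high probability some core contains no foreign observation. By Lemma 4.2(b), the expected number of foreign observations in all the sets $S_\xi\setminus R_\xi$ together is $O(r^{\kappa-D}\log r)=o(1)$. Thus some entire $S_\xi$ contains none, and (6) and (7) give its benefit. □

The next lemma shows that a competitive set with appreciably larger error probability must contain training errors.

**Lemma 4.4.** *Let $b_n=o(\log r)$. With high probability, every $S_\xi$ satisfying*
$$|\xi|\ge r/2,\qquad n\rho P_g(S_\xi)\ge1,\qquad(\kappa+2D\epsilon)\log r\le nQ(S_\xi)\le r^4\tag{8}$$
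*contains more than $b_n$ foreign observations.*

*Proof.* We first locate the points $\xi$ that satisfy (8). By (3), $P_g(S_\xi)\le e^{-|\xi|^2/2}$, so $|\xi|^2\le s^2+C$. Lemma 4.2(a) then gives $np_h(\xi)\le r^C$. For $h\in F$, this reads
$$\frac{s^2-|\xi|^2}{2}+\Delta(s-\sigma)-v_h\cdot y\le C\log r.$$
The first two terms are bounded below, since $\sigma\le|\xi|$. Averaging with weights $w_h$ removes the third, so each of the first two is $O(\log r)$. It follows that $v_h\cdot y\ge-C\log r$ for every $h\in F$. These numbers have weighted average zero, so each is $O(\log r)$. Using also $|z|^2\le|\xi|^2-\sigma^2$, we obtain
$$\big||\xi|^2-s^2\big|+|\sigma-s|+|y|\le C\log r,\qquad|z|\le C\sqrt{r\log r}.\tag{9}$$
In particular, $\theta_h\asymp r$ for $h\in F$, and $\theta_h\le r^{1/2+o(1)}$ otherwise.

Partition the deterministic set of points satisfying (8) into cells on which $|\xi|^2$, $y$, and $z$ vary by at most $r^{-\epsilon}$, $r^{-1/2-\epsilon}$, and $r^{-1/4-\epsilon}$, respectively. By (9), $r^{\kappa+D\epsilon+o(1)}$ cells suffice. We show that the sets belonging to one cell have a large common subset.

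Fix a representative $\xi$ of a cell, and let $\xi'=\sum_h\theta'_hv_h$ be any point of the cell. From $\sigma^2=|\xi|^2-|y|^2-|z|^2$ and (9), we get $|\sigma'-\sigma|\le r^{-3/4}$ for large $n$. Put $d_h=v_h\cdot(\xi'-\xi)$. Then $|\xi'-\xi|=O(r^{-1/4-\epsilon})$, and $d_h=O(r^{-1/2-\epsilon})$ for $h\in F$. Consequently, for every $h$,
$$\big(\sqrt{\theta_h}+\sqrt{\theta'_h}\big)|d_h|\le r^{-\epsilon+o(1)}.\tag{10}$$

For $x\in R_\xi$, write
$$\Phi_{\xi'}(x)-\Phi_\xi(x)=\sum_h(\theta'_he^{d_h}-\theta_h)(e^{-\zeta_h}-1)+\sum_h\theta'_h(e^{d_h}-1).$$
By Lemma 4.2(c) and (10), the first sum has absolute value at most
$$r^{o(1)}\sum_h\big(|\xi'-\xi|+\theta_h|d_h|\big)|\zeta_h|\le r^{-\epsilon+o(1)}.$$
The second sum equals $\xi'\cdot(\xi'-\xi)+O(\sum_h\theta'_hd_h^2)$. It obeys the same bound, by (10) and the identity
$$2\xi'\cdot(\xi'-\xi)=|\xi'|^2-|\xi|^2+|\xi'-\xi|^2.$$
Therefore $\Phi_{\xi'}\le r^{-\epsilon+o(1)}$ on $R_\xi$.

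Let $\eta=r^{-1-\epsilon/2}$, and choose $u_0$ with $v_h\cdot u_0=\eta$ for all $h$. For $x\in R_\xi$ and large $n$,
$$\Phi_{\xi'}(x+u_0)=e^{-\eta}\Phi_{\xi'}(x)-(1-e^{-\eta})\sum_h\theta'_h<0,$$
because the subtracted term has order $r^{-\epsilon/2}$. Thus $R_\xi+u_0\subset S_{\xi'}$ for every $\xi'$ in the cell.

On the core $|x|=O(r)$, while $|u_0|=o(1/r)$. The translation therefore changes each density by a factor $1+o(1)$. Lemma 4.2(b) and (8) give
$$nQ(R_\xi+u_0)\ge(\kappa+2D\epsilon-o(1))\log r.$$
By (1), this set contains at most $b_n$ foreign observations with probability at most $r^{-\kappa-2D\epsilon+o(1)}$. A union bound over the cells completes the proof. □

### 4.2 Optimal Solutions

The program couples the groups wherever their acceptance sets intersect. For rules with small error, these intersections are negligible.

**Lemma 4.5.** *Let $C_1$ be a sufficiently large constant. Call an acceptance set for $g$ remote if its distance from $\mu_g$ is at least $r-C_1$. For large $n$:*

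*(a) If $M(\phi)\le r^3/n$, then all acceptance sets of $\phi$ are remote.*

*(b) There is a set $Z_n$, with $P\{X\in Z_n\}=o(1/n)$, that contains every intersection of remote acceptance sets of two different groups.*

*Proof.* (a) With the origin at $\mu_g$, let $\xi$ be the nearest point of the closure of $S^g$, possibly $\xi=0$. The set $S^g$ contains $\{\xi+u:0<v_h\cdot u<1\text{ for all }h\}$. The rule makes a decision throughout this set, and every group has density at least $C^{-1}e^{-(|\xi|+C)^2/2}$ there. Hence $M(\phi)\ge C^{-1}e^{-(|\xi|+C)^2/2}$, which gives $|\xi|\ge r-C_1$.

(b) For $g\ne g'$, the cones $\mathcal K_g$ and $\mathcal K_{g'}$ meet only at zero. To see this, suppose
$$\sum_{h\ne g}\theta_h(\mu_g-\mu_h)=\sum_{h\ne g'}\theta'_h(\mu_{g'}-\mu_h).$$
By affine independence we may compare the coefficients of $\mu_g$, obtaining $\sum_h\theta_h=-\theta'_g\le0$.

By compactness there is $\epsilon_0>0$ such that $|\gamma+\gamma'|\le2-\epsilon_0$ for all unit vectors $\gamma\in\mathcal K_g$ and $\gamma'\in\mathcal K_{g'}$. By (3), a point $x$ in two remote sets satisfies $(\gamma+\gamma')\cdot x\ge2r-C$ for some such pair. Thus $|x|\ge(1+\epsilon_1)r$ for a fixed $\epsilon_1>0$. Let $Z_n$ be the set defined by this last inequality. Its probability is $n^{-(1+\epsilon_1)^2+o(1)}$. □

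We take $C_1$ large enough that the sets supplied by Lemma 4.3 are remote.

**Theorem 4.6.** *Let $G\ge3$ groups be normal, with a common nonsingular covariance matrix and affinely independent means. Suppose (DAMIP) uses the true priors and densities, and let $c_g$ be given by (2).*

*(a) For every $\delta>0$, with high probability every optimal solution, at every choice of limits, satisfies*
$$M(\phi_n)\ge\Big(\sum_gc_g-\delta\Big)\frac{\log\log n}{n}.$$

*(b) If $n\alpha=o(\log\log n)$, and in particular at zero limits, then for all $h\ne g$,*
$$\frac{n\,M^{hg}(\phi_n)}{\log\log n}\longrightarrow c_gw_{hg}$$
*in probability, uniformly over optimal solutions.*

*Proof.* With high probability no training observation lies in $Z_n$, and the conclusions of Theorem 2.1 and Lemma 4.3 hold for all groups. We work on this event, which does not depend on the limits.

If $M(\phi_n)>r^3/n$, the inequality in (a) holds. Under the hypothesis of (b), Theorem 2.1 excludes this case. We may therefore assume $M(\phi_n)\le r^3/n$. By Lemma 4.5, a training observation is then allocated to $g$ exactly when it lies in $S^g$, and
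$$M^{hg}(\phi_n)=P_h(S^g)+o(1/n).\tag{11}$$

Fix $g$. Change only the parameters $\lambda_{hg}$, $h\ne g$, so that $S^g$ is replaced by the set $S^*$ of Lemma 4.3. All acceptance sets remain remote. Every other group therefore receives the same training observations as before, and group $g$ receives no foreign ones. The new rule is feasible.

By optimality, $S^g$ contains at least as many observations of group $g$ as $S^*$ does. Since $1/\rho$ grows faster than $\log n$, Theorem 2.1 gives
$$n\rho P_g(S^g)\ge(1-o(1))\,n\rho P_g(S^*)\ge(\kappa-4D\epsilon)\log r.$$
Lemma 4.1 now yields
$$(\kappa-5D\epsilon)\log r\le\prod_{h\in F}\left(\frac{nP_h(S^g)}{w_h}\right)^{w_h}\le nQ(S^g).\tag{12}$$
Sum over $g$ and use (11). Since $\epsilon$ is arbitrarily small, (a) follows.

For (b), the set $S^g$ is remote, so it equals $S_\xi$ for some $|\xi|\ge r/2$. It contains at most $n\alpha=o(\log r)$ foreign observations. It also satisfies $n\rho P_g(S^g)\ge1$ and, by (11), $nQ(S^g)\le r^4$. By Lemma 4.4, with high probability
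$$nQ(S^g)<(\kappa+2D\epsilon)\log r.$$
Put $q_h=nP_h(S^g)/(\kappa\log r)$. This bound and (12) give
$$\sum_hq_h\le1+\frac{2D\epsilon}{\kappa},\qquad\prod_{h\in F}(q_h/w_h)^{w_h}\ge1-\frac{5D\epsilon}{\kappa}.$$
At $\epsilon=0$, the equality case of the arithmetic-geometric mean inequality shows that the only nonnegative solution is $q=w$. By compactness, all solutions approach $w$ as $\epsilon\to0$. Together with (11), this proves (b). □

The constants do not depend on the priors or on the overall scale of the configuration. Equidistant means give $\sum_gc_g=G(G-2)/4$. For three groups only two values occur.

**Corollary 4.7.** *Under the assumptions of Theorem 4.6, let $G=3$ and let the limits be zero. Then $nM(\phi_n)/\log\log n$ converges in probability to $3/4$ if the triangle of means is acute in the Mahalanobis metric, and to $1$ if it is right or obtuse.*

*Proof.* If the angles at both other means are acute, then $k_g=2$ and $c_g=1/4$. Otherwise $k_g=1$ and $c_g=3/8$. The second case occurs for no vertex of an acute triangle, and for two vertices of any other. □

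Among the normal distributions simulated in [6], the constant is $3/4$ for $E1$, $E2$, and $E4$, and $1$ for $E5$.

## 5 Misclassification for General Distributions

Let $G\ge3$ and $J=\lfloor(G-1)/2\rfloor$. Say that the groups *overlap* if $\max_hP\{Y=h\mid X\}\le1-\tau$ almost surely, for some $\tau>0$.

The first lemma uses the enlarged-sample argument of [16]. Its general case is a direct application of that argument. Overlap allows the constant to be reduced by at least half.

**Lemma 5.1.** *Fix a distribution. Let $\beta=GJ$ if the groups overlap, and $\beta=G(G-1)$ otherwise. Let $b_n=o(\log n)$ and $\epsilon>0$. With high probability, every $\phi\in\mathcal C$ with at most $b_n$ training errors satisfies $nM(\phi)\le(\beta+\epsilon)\log n$.*

*Proof.* By Theorem 2.1, with high probability all such rules belong to the deterministic class
$$\mathcal C'=\{\phi\in\mathcal C:nM(\phi)\le C\log n\}.$$
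Extend the sample to $N=\lceil n\log n\rceil$ observations. Let $E$ be the event that Theorem 2.1 holds for the extended sample, for both error sets and acceptance sets. This event does not depend on the order of the observations.

We claim that on $E$ the class $\mathcal C'$ produces at most $n^{\beta+o(1)}$ allocations of the $N$ points. Without overlap, this is Lemma 3.1. With overlap, $M(\phi)\ge\tau P\{X\in S^g\}$, so each acceptance set contains at most $m=O(\log^2n)$ of the points. Theorem 2.2, applied to the posterior vectors, leaves $n^{J+o(1)}$ possibilities for the points in each acceptance set. Once these $G$ subsets are specified, all but at most $Gm$ points are reserved. By Lemma 3.1 the remaining points can be allocated in $m^{O(1)}$ ways. This proves the claim.

On $E$, a rule with $nM(\phi)>(\beta+\epsilon)\log n$ misclassifies at least a fraction $(\beta+\epsilon/2)\log n/n$ of the extended sample. Given the unordered extended sample, the training sample is a uniformly random subset of size $n$. By (1), a fixed allocation with this error fraction has at most $b_n$ training errors with probability at most $n^{-\beta-\epsilon/2+o(1)}$. A union bound completes the proof. □

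**Lemma 5.2.** *For every $\epsilon>0$ there is a distribution on the real line with overlapping groups for which, with high probability, every optimal solution at every choice of limits satisfies $nM(\phi_n)\ge(GJ-\epsilon)\log n$.*

*Proof.* Fix $0<\delta\le1/10$. For each $g$, choose $J$ disjoint pairs of groups other than $g$. Take $GJ$ disjoint intervals $I_{gj}$, each with a local coordinate $t\in[-\delta,\delta]$. If $\{h,h'\}$ is the $j$th pair for $g$, define on $I_{gj}$
$$p_g=a,\qquad p_h=a\delta e^t,\qquad p_{h'}=a\delta e^{-t}.$$
All other densities vanish there, and $a$ is a common normalizing constant. The largest posterior is at most $1/(1+2\delta)$, so the groups overlap. For the same reason, every rule satisfies
$$M(\phi)\ge2\delta B(\phi).\tag{13}$$

An Anderson rule can select any one open subinterval of each $I_{gj}$, allocate it to $g$, and reserve everything else. To select $(t_0-\ell,t_0+\ell)$, set
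$$\lambda_{hg}=\frac{e^{-t_0}}{2\delta\cosh\ell},\qquad\lambda_{h'g}=\frac{e^{t_0}}{2\delta\cosh\ell}.$$
Then $L_g=a\big(1-\cosh(t-t_0)/\cosh\ell\big)$ on $I_{gj}$. Different intervals use different parameters. Set any unused parameter to one. All parameters are now at least one, so on $I_{g'j}$ with $g'\ne g$ we have $L_g\le p_g-p_{g'}<0$.

Each $I_{gj}$ contains of order $n/\log n$ disjoint open subintervals $I$ with
$$P\{X\in I,\ Y\ne g\}=(1-\delta)\frac{\log n}{n}.$$
By Lemma 2.3, with high probability one of them contains no observation from a group other than $g$. Select such a subinterval in every $I_{gj}$. The resulting rule $\phi^\circ$ has no training errors, so it is feasible at all limits. Its benefit satisfies
$$nB(\phi^\circ)\ge\frac{(1-\delta)GJ\log n}{2\delta\cosh\delta}\ge\frac{\log n}{\delta}.$$

An optimal solution classifies at least as many training observations correctly as $\phi^\circ$. Applying Theorem 2.1 to both rules gives $B(\phi_n)\ge(1-C\sqrt\delta)B(\phi^\circ)$, where $C$ depends only on $G$. By (13),
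$$nM(\phi_n)\ge\frac{(1-C\sqrt\delta)(1-\delta)}{\cosh\delta}\,GJ\log n.$$
Choose $\delta$ sufficiently small. □

**Theorem 5.3.** *Let $G\ge3$ and $\epsilon>0$, and suppose (DAMIP) uses the true priors and densities.*

*(a) For each fixed distribution with overlapping groups, if $n\alpha=o(\log n)$, then with high probability every optimal solution satisfies*
$$M(\phi_n)\le\Big(G\Big\lfloor\frac{G-1}{2}\Big\rfloor+\epsilon\Big)\frac{\log n}{n}.$$
*Without the overlap assumption, the bound holds with constant $G(G-1)+\epsilon$.*

*(b) For some fixed distribution with overlapping groups, with high probability every optimal solution at every choice of limits satisfies*
$$M(\phi_n)\ge\Big(G\Big\lfloor\frac{G-1}{2}\Big\rfloor-\epsilon\Big)\frac{\log n}{n}.$$

*Proof.* A feasible solution makes at most $(G-1)n\alpha$ training errors, so (a) follows from Lemma 5.1. Part (b) is Lemma 5.2. □

## 6 Conclusion and Discussion

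At zero limits, the misclassification bound of [6] improves to order $\log n/n$. With three or more groups, no smaller order holds for all distributions. For normal groups with a common covariance matrix and affinely independent means, the exact order is $\log\log n/n$. Tuning the limits on the data cannot remove either logarithm, because the lower bounds hold for all limits simultaneously.

These lower bounds concern the DAMIP objective, and other ways of choosing an Anderson rule escape them. For each $g$, one could minimize $\sum_h\lambda_{hg}$ subject to $L_g(X_j)\le0$ whenever $Y_j\ne g$, breaking ties lexicographically. A feasible convex program in $D$ variables with $n$ sampled constraints has expected violation probability at most $D/(n+1)$ [7]. This rule therefore has expected error at most $G(G-1)/(n+1)$, although it need not maximize correct classification.

We have not used the assertion in Theorem 4.4 of [6] that the benefit converges to its optimum. At positive limits that assertion needs an additional hypothesis. Take two equally likely groups, with densities $(3/4,1/4)$ and $(1/4,3/4)$ on two unit intervals, and set both limits to $1/4$. The Bayes rule meets the limits and has benefit $3/4$. With probability tending to $1/4$, each group has more than a quarter of its sample in each interval, and DAMIP must then reserve every observation. Similar failures at the boundary of a constraint appear in [15, 17].

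Our results are asymptotic, and at practical sample sizes the lower-order terms in Theorem 4.6 may be as large as the leading one. That theorem does not cover estimated densities, unequal covariance matrices, or affinely dependent means. Without overlap, we have located the worst-case constant only between $G\lfloor(G-1)/2\rfloor$ and $G(G-1)$.
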